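\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\lar}{\leftarrow}
\newcommand{\N}{\mathbb{N}}
\newcommand{\at}{\mathit{At}}
\newcommand{\GL}{\mathit{GL}}
\newcommand{\LF}{\mathit{LF}}
\newcommand{\Der}{\mathit{Der}}
\newcommand{\App}{\mathit{App}}
\newcommand{\el}{\mathit{el}}
\newcommand{\cR}{{\cal R}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{example}{Example}[section]

\begin{document}
\title{Complexity Gaps for Function-Free Answer Set Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a finite normal predicate program with no function symbols, no
constants, and no built-in relation other than inequality. Let $P_n$ be its
grounding over $n$ elements. We show that backtracking search with unfounded
sets either refutes $P_n$ in polynomial size for all large $n$, or needs size
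$2^{\Omega(n)}$ whenever it refutes $P_n$. The second case holds exactly when
$P$ has an infinite {\em nearly stable} model, a notion defined by proof
schemes taken up to symmetry. A finite version of this notion gives upper and
lower bounds on the number of loop formulas that $P_n$ requires. For
equality-free programs we show that this number is polynomial or
$2^{\Omega(n)}$. For those programs, resolution and Frege systems have
polynomial refutations from arbitrary loop formulas only if they have them
from one fixed family of polynomial size.
\end{abstract}

\section{Introduction}

Much of what is known about the limits of satisfiability (SAT) solvers comes
from the proof systems behind them. For backtracking search there is even a
complete classification of first-order principles. Riis \cite{riis}
considered the propositional translations of a sentence with no finite
models. He showed that they have tree-like resolution refutations of
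polynomial size if the sentence has no infinite model, and need size
$2^{\Omega(n)}$ otherwise. Beyersdorff, Clymo, Dantchev and Martin
\cite{bcdm} found a gap, with a different dividing line, for quantified
Boolean formulas.

The corresponding results in Answer Set Programming (ASP) are less general.
Gebser and Schaub \cite{gs} described ASP solvers by tableau calculi and
separated some of these calculi on particular programs. J\"arvisalo and
Oikarinen \cite{jo} related the tableaux to resolution when there is no
positive recursion. Lin and Zhao \cite{lz} handled positive recursion by loop
formulas, which conflict-driven solvers generate on demand \cite{gks}. Chen,
Lin, Wang and Zhang \cite{clwz} lifted loop formulas to predicate programs.
Lifschitz and Razborov \cite{lr} proved, under a complexity assumption, that
some programs have no short equivalent formula in their own vocabulary. Marek
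and Remmel \cite{mr} described stable models through proof schemes and
defining equations. They showed that the reduced equations are finite exactly
when the Gelfond-Lifschitz operator is upper-half continuous, and they asked
whether proof systems, and proof schemes in particular, can give lower bounds
for ASP algorithms.

In this paper we give such bounds for the groundings of any fixed program
over an unstructured domain. The obvious analogue of Riis's criterion is
false: a program may have no stable model on any domain and still require
exponential search. We obtain the right criterion by relaxing proof schemes.
Each clause of a scheme need only become applicable after a permutation of
the domain that fixes a given finite set. A model whose atoms have such
schemes for every set of at most $k$ elements is {\em $k$-stable}. It is
{\em nearly stable} if it is $k$-stable for all $k$.

\subsection{Contributions of the paper}

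All results concern finite normal programs without function symbols or
constants, whose only built-in relation is inequality. Let $r$ bound the
arities and the number of variables in a clause.
\begin{enumerate}
\item If $P$ has no nearly stable model over $\N$, then $P_n$ is refuted by
search trees of polynomial size for all large $n$. Otherwise every search
tree refuting $P_n$ has more than $2^{n/r-1}$ leaves (Theorem \ref{t.gap}).
\item If $P_n$ has a $k$-stable model that is not stable, then
$2^{\Omega(k)}$ loop formulas are needed to describe its stable models. If it
has none, $(n+1)^k2^{O((k+r)^r)}$ suffice (Theorem \ref{t.loop}). The lower
bound does not depend on the propositional reasoning applied to the formulas.
\item If $P$ is equality-free, the number of loop formulas needed is $O(n^r)$
or $2^{\Omega(n)}$. Moreover, in the usual proof systems, polynomial
refutability from arbitrary loop formulas is equivalent to polynomial
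refutability of an explicit family of CNF formulas of polynomial size
(Theorem \ref{t.free}).
\end{enumerate}

\section{Preliminaries}

A {\em program} is a finite set $P$ of clauses
\[
H \lar B_1,\ldots,B_i,\neg N_1,\ldots,\neg N_j,\ E .
\]
Here $H$, the $B$'s and the $N$'s are atomic formulas whose arguments are
variables, and $E$ is a list of inequalities between variables. Throughout,
$a$ is the number of predicate symbols of $P$, and $r\ge1$ bounds every arity
and the number of variables in every clause.

A {\em domain} $D$ is a nonempty finite or countable set, and $\at_D$ is the
set of ground atoms over $D$. A {\em ground clause} is a clause together with
a substitution into $D$ that respects $E$. Its {\em body} is the set of
ground literals on its right-hand side. The ground clauses form the program
$P_D$. We put $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and we write
$P_n$ for $P_{[n]}$. For a ground atom or body $z$, $\el(z)$ is the set of
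domain elements occurring in it. For a ground clause $z$, it is the range of
the substitution. In all cases $|\el(z)|\le r$.

A ground clause is {\em applicable} in $M\subseteq\at_D$ if its body is true
in $M$. We write $\App(M)$ for the set of these clauses. The set $M$ is a
{\em model} of $P_D$ if it contains their heads.

Following \cite{mr}, a {\em proof scheme} is a finite sequence of ground
clauses in which every positive body atom is the head of an earlier clause.
Its {\em conclusion} is the last head, and its {\em support} is the set of
atoms negated in it. For a set $\cR$ of ground clauses, $\Der(\cR)$ is the
set of conclusions of proof schemes built from $\cR$. The Gelfond-Lifschitz
operator sends $M$ to the set $\GL(M)$ of conclusions of schemes whose
support is disjoint from $M$ \cite[Proposition 4.3]{mr}. Its fixed points are
the {\em stable models} \cite{gl}, and they are models.

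A ground clause is {\em external} for $X\subseteq\at_D$ if its head is in $X$
and none of its positive body atoms is. We use two observations repeatedly.
\begin{enumerate}
\item[(F1)] A proof scheme with conclusion in $X$ contains a clause external
for $X$, namely its first clause with head in $X$.
\item[(F2)] No clause of $\cR$ is external for $\at_D\setminus\Der(\cR)$.
\end{enumerate}
The {\em loop formula} $\LF(X)$ says that if an atom of $X$ is true, then
some clause external for $X$ has a true body. As in \cite{lee}, $X$ may be
any set of atoms. The clauses of $P_D$ and the loop formulas of singletons
imply Clark's completion. The following is well known \cite{lz,lee}.

\begin{proposition}\label{p.stable}
A model $M$ of $P_D$ is stable if and only if $M\subseteq\Der(\App(M))$, and
if and only if it satisfies every loop formula.
\end{proposition}
Proof: Since $M$ is a model, induction shows that a scheme with support
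disjoint from $M$ consists of applicable clauses. Hence
$\GL(M)=\Der(\App(M))\subseteq M$, which gives the first equivalence. The
second follows from (F1) and (F2). $\hfill\Box$

\section{Proof schemes up to symmetry}

Permutations of $D$ act on ground atoms, bodies and clauses. Let
$K\subseteq D$ be finite. Two objects are {\em $K$-conjugate} if a
permutation fixing $K$ pointwise carries one to the other. For a set $Y$ of
objects, $Y^K$ is its closure under $K$-conjugacy, and $Y$ is
{\em $K$-invariant} if $Y^K=Y$. The ground clauses fall into finitely many
conjugacy classes, and the atoms into at most $a(|K|+r)^r$ classes.

We call a model $M$ of $P_D$ {\em $K$-stable} if
\[
M\subseteq\Der(\App(M)^K).
\]
Different clauses of a proof scheme may thus be made applicable by different
permutations. We call $M$ {\em $k$-stable} if it is $K$-stable whenever
$|K|\le k$, and {\em nearly stable} if it is $k$-stable for every $k$. Stable
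models are nearly stable. On a finite domain the converse holds, as we may
take $K=D$.

\begin{proposition}\label{p.inv}
A model $M$ of $P_D$ is $K$-stable if and only if it satisfies $\LF(X)$ for
every $K$-invariant set $X$.
\end{proposition}
Proof: Let $M$ be $K$-stable and let $X$ be a $K$-invariant set meeting $M$.
By (F1), some $K$-conjugate of an applicable clause is external for $X$. By
invariance, the applicable clause is external too. Conversely,
$X=\at_D\setminus\Der(\App(M)^K)$ is $K$-invariant, and by (F2) the formula
$\LF(X)$ holds in $M$ only if $M\cap X=\emptyset$. $\hfill\Box$

\medskip
Proof schemes from an invariant set of clauses need only $r$ elements outside
$K$.

\begin{proposition}\label{p.transfer}
Let $K\subseteq D'\subseteq D$ with $|D'\setminus K|\ge r$, and let
$\cR\subseteq P_D$ be $K$-invariant. Then
$\Der(\cR)\cap\at_{D'}=\Der(\cR\cap P_{D'})$.
\end{proposition}
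Proof: Let $Y=\Der(\cR\cap P_{D'})$. Two $K$-conjugate atoms over $D'$ are
conjugate by a permutation of $D'$ fixing $K$, and such permutations preserve
$Y$. Hence $Y^K\cap\at_{D'}=Y$. Suppose that the positive body of $C\in\cR$
lies in $Y^K$. Since $|\el(C)|\le r$, the clause $C$ has a $K$-conjugate in
$\cR\cap P_{D'}$. The positive body of that conjugate lies in $Y$, so its
head does too. Thus the head of $C$ is in $Y^K$. It follows that
$\Der(\cR)\subseteq Y^K$. $\hfill\Box$

\begin{example}\label{e.colors}
{\rm Let $P$ consist of the clauses
\[
\begin{array}{ll}
\mathit{red}(x)\lar\neg\mathit{blue}(x) &
\mathit{blue}(x)\lar\neg\mathit{red}(x)\\
t(x)\lar\mathit{red}(x) &
t(x)\lar\mathit{blue}(x),\mathit{blue}(y),t(y)\\
\mathit{ok}\lar\mathit{blue}(x),t(x)\qquad &
\mathit{ok}\lar\neg\mathit{ok}.
\end{array}
\]
In a stable model every element would have exactly one color, and some blue
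element would satisfy $t$. This violates the loop formula of
$\{t(b): b\mbox{ is blue}\}$. So $P$ has no stable model on any domain.

Now color more than $k$ elements red and the others, again more than $k$,
blue. Make $\mathit{ok}$ and all atoms $t(x)$ true. This model is $k$-stable.
Indeed, given $|K|\le k$, choose a blue $b$ and a red $b'$ outside $K$.
Transposing them makes the clauses $\mathit{red}(b)\lar\neg\mathit{blue}(b)$
and $t(b)\lar\mathit{red}(b)$ applicable. These derive $t(b)$, and the other
true atoms then follow by applicable clauses. With two infinite color classes
the model is nearly stable. $\hfill\Box$}
\end{example}

A ground program is an {\em FSP-program} if every atom has only finitely many
inclusion-minimal supports. By \cite[Proposition 4.6]{mr}, this holds exactly
when $\GL(\bigcup_i W_i)=\bigcap_i\GL(W_i)$ for all increasing sequences of
sets $W_i$. This continuity excludes the behavior of Example \ref{e.colors}.

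\begin{proposition}\label{p.fsp}
If $P_\N$ is an FSP-program, then its nearly stable models are stable. If $P$
has no positive recursion among its predicates, then its $r$-stable models
over any domain are stable.
\end{proposition}
Proof: Let $M$ be nearly stable and let $W\subseteq M$ be finite. The set
$\at_\N\setminus\GL(W)$ is invariant over the elements occurring in $W$. By
(F2), no clause applicable in $M$ is external for it. Hence
$M\subseteq\GL(W)$ by Proposition \ref{p.inv}. Letting $W$ increase to $M$
gives $M\subseteq\GL(M)$, so the model $M$ is stable.

For the second claim, an $r$-stable model satisfies the loop formulas of
singletons, so each of its atoms heads an applicable clause. Induction along
the positive dependencies of the predicates gives $M\subseteq\Der(\App(M))$.
$\hfill\Box$

\section{Search trees and infinite models}

\subsection{Search trees}

The {\em queries} of $P_D$ are its atoms and the bodies of its clauses. An
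{\em assignment} gives truth values to some queries. An assignment for $P_n$
is a {\em conflict} if one of the following holds.
\begin{enumerate}
\item[(C1)] A true body has a false literal, or all literals of a false body
are true.
\item[(C2)] A clause has a true body and a false head.
\item[(C3)] For some true atom, every proof scheme of $P_n$ with that
conclusion contains a clause with a false body.
\end{enumerate}
Extensions of conflicts are conflicts. A {\em search tree} is a binary
decision tree that repeats no query on a branch. It {\em refutes} $P_n$ if
the assignment at each leaf is a conflict. By Proposition \ref{p.stable},
such a tree exists exactly when $P_n$ has no stable model.

We use the {\em rank} of a tree \cite{eh}. A leaf has rank $0$. A node whose
subtrees have ranks $i$ and $j$ has rank $\max(i,j)$ if $i\ne j$, and $i+1$
otherwise. A tree of rank $d$ over $N$ queries has at least $2^d$ and at most
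$(N+1)^d$ leaves. For $P_n$ we have $N=O(n^r)$.

Each deterministic rule of the tableaux in \cite{gs}, including the rules for
unfounded sets, derives a value whose opposite would be a conflict. It is
therefore a node with a leaf as one child. So a closed tableau with $b$
branches yields a refuting tree of rank at most $1+\log_2b$, and lower bounds
on rank apply to every branching heuristic.

\subsection{The gap theorem}

The proof of (b) below uses an adversary in the style of Riis \cite{riis} and
of Pudl\'ak and Impagliazzo \cite{pi}. The new point is condition (C3), which
involves all proof schemes at once.

\begin{theorem}\label{t.gap}
Let $P$ be a program.
\begin{enumerate}
\item[(a)] If $P_\N$ has no nearly stable model, then there is $d$ such that,
for all large $n$, $P_n$ is refuted by a search tree of rank at most $d$, and
hence of size $O(n^{rd})$.
\item[(b)] If $P_\N$ has a nearly stable model, then for every $n$, every
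search tree refuting $P_n$ has rank greater than $n/r-1$, and hence more than
$2^{n/r-1}$ leaves.
\end{enumerate}
\end{theorem}
Proof: We begin with (b). For a finite assignment $\Delta$, let
${\cal M}_\Delta$ be the set of nearly stable models of $P_\N$ that agree
with $\Delta$. Say that $\Delta$ {\em fits} a node of the tree if it is part
of the assignment at that node, ${\cal M}_\Delta\neq\emptyset$, and all
members of ${\cal M}_\Delta$ agree with the whole assignment at that node.
The empty assignment fits the root. We show by induction from the leaves that
if $\Delta$ fits a node, then the node has rank greater than
$n/r-1-|\Delta|$.

At a leaf we must show that $r|\Delta|>n-r$. Suppose not, and let $K$ be the
set of elements occurring in $\Delta$. Then $|[n]\setminus K|\ge r$. Since a
model agrees with the assignment at the leaf, (C1) and (C2) fail. The set
${\cal M}_\Delta$ is closed under permutations fixing $K$, so
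\[
\cR=\bigcup\{\App(M):M\in{\cal M}_\Delta\}
\]
is $K$-invariant. An atom $p$ that is true at the leaf belongs to every
$M\in{\cal M}_\Delta$, so $p\in\Der(\cR)$ by $K$-stability. By Proposition
\ref{p.transfer}, $p$ has a proof scheme from $\cR\cap P_n$. Each body in
this scheme is true in some member of ${\cal M}_\Delta$, so none is false at
the leaf. Thus (C3) fails as well, a contradiction.

Consider an inner node. If all members of ${\cal M}_\Delta$ give its query
the same value, then $\Delta$ fits the corresponding child, and we are done.
Otherwise, adding either value to $\Delta$ gives an assignment that fits the
corresponding child. Both children then have rank greater than
$n/r-2-|\Delta|$. The rank of the node is at least the smaller of their ranks
plus one. This proves (b).

For (a), assume that no such $d$ exists. We construct a nearly stable model.
A finite assignment $\Delta$ for $P_\N$ is an assignment for $P_n$ when $n$
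is large. Let $\rho_n(\Delta)$ be the least rank of a tree on the remaining
queries of $P_n$ whose leaves, together with $\Delta$, are all conflicts. Put
$\rho_n(\Delta)=\infty$ if there is no such tree. Extending $\Delta$ does not
increase $\rho_n(\Delta)$.

By assumption, $\rho_n(\emptyset)\to\infty$ along an increasing sequence of
values of $n$. There are countably many $\Delta$, so we may pass to a
subsequence along which every $\rho_n(\Delta)$ converges in
$\{0,1,\ldots,\infty\}$. From now on $n$ lies in this subsequence. Call
$\Delta$ {\em good} if the limit is $\infty$. The empty assignment is good,
and good assignments have two extension properties.

(i) {\em A good $\Delta$ has a good extension assigning any given query.}
Indeed, $\rho_n(\Delta)$ exceeds the larger of the values for its two
extensions by at most one.

(ii) {\em Let $X$ be $K$-invariant for some finite $K$. If a good $\Delta$
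makes an atom of $X$ true, then some good extension makes the body of a
clause external for $X$ true.} To see this, enlarge $K$ to contain all
elements occurring in $\Delta$. We may assume that $\Delta$ makes no such
body true. The external clauses whose bodies are unassigned form finitely
many $K$-conjugacy classes. Suppose that no representative gives a good
extension. Then there is $d$ such that, for all large $n$, making the body of
a representative true brings $\rho_n$ down to at most $d$. Permutations of
$[n]$ fixing $K$ preserve $\Delta$ and $\rho_n$, so the same holds for every
clause of $P_n$ in these classes. Query their bodies one after another,
continuing on the answer ``false'' and attaching a tree of rank at most $d$
to each answer ``true''. By (F1), the last leaf satisfies (C3). Hence
$\rho_n(\Delta)\le d+1$ for all large $n$, a contradiction.

There are countably many queries, and countably many pairs $(p,X)$ with
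$p\in X$ and $X$ invariant over a finite set. Build an increasing chain of
good assignments that treats each query by (i). Treat each pair by assigning
$p$ and, if $p$ is true, applying (ii). No good assignment satisfies (C1) or
(C2). So the atoms that are true in the union of the chain form a model $M$,
and each body receives its value in $M$. By (ii) and Proposition \ref{p.inv},
$M$ is nearly stable. $\hfill\Box$

\medskip
By Proposition \ref{p.fsp}, for FSP-programs the dividing line is the
existence of an infinite stable model, as in Riis's theorem. Example
\ref{e.colors} shows that this fails in general.

Case (a) implies that $P_n$ has no stable model for large $n$. So if $P_n$
has stable models for infinitely many $n$, then refuting it takes exponential
size at every other $n$. For instance, every program that has a stable model
just when $n$ is even needs exponential search for odd $n$, however it uses
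recursion.

\section{The number of loop formulas}

Let $\lambda(n)$ be the least number of loop formulas which, together with
the clauses of $P_n$, have exactly the stable models as their models. Suppose
that $P_n$ has no stable model. A solver that reasons classically from the
completion and loop formulas must then generate at least $\lambda(n)-an^r$
loop formulas. This holds even if it has an oracle for SAT.

The number $\lambda(n)$ also bounds reasoning from the defining equations of
\cite{mr}. The equation for $p$ says that $p$ is true exactly when all atoms
in some support of $p$ are false. One direction follows from $P_n$. The other
consists of the clauses $\neg p\vee\bigvee_{w\in W}\neg w$ with
$p\notin\GL(W)$. By (F2), each of them follows from the single formula
$\LF(\at_{[n]}\setminus\GL(W))$. So a refutation uses at least $\lambda(n)$
of these clauses.

Let $\kappa(n)\le n$ be the least $k$ such that all $k$-stable models of
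$P_n$ are stable. We shall bound $\lambda$ in terms of $\kappa$ from both
sides. Invariance over a small set is familiar from the support theorems for
symmetric computation \cite{bgs,ad}. Those theorems assume that the whole
computation is symmetric. A set of loop formulas need not be, so a different
argument is required.

\subsection{Random bijections and forbidden patterns}

Let $S$ and $T$ be sets of size $m$, and let $\tau:S\to T$ be a uniformly
random bijection. For a nonempty set ${\cal A}$ of bijections, let
$f({\cal A},\tau)$ be the squared Euclidean distance from the origin to the
convex hull of the vectors $(1_{\tau(x)\ne\tau'(x)})_{x\in S}$, for
$\tau'\in{\cal A}$. Talagrand \cite[Theorem 5.1]{tal} proved that
\begin{equation}\label{e.tal}
\mathbb{E}\,e^{f({\cal A},\tau)/16}\le 1/\Pr[\tau\in{\cal A}].
\end{equation}

Fix a set of {\em patterns}, each an injection into $T$ from a nonempty
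subset of $S$ of size at most $r$. A set $Z\subseteq S$ {\em covers} an
$r$-element set $R\subseteq T$ if $Z$ meets the domain of every pattern whose
range lies in $R$. We call $R$ {\em $t$-critical} for $\tau$ if no set of at
most $t$ elements of $S\setminus\tau^{-1}(R)$ covers $R$.

\begin{proposition}\label{p.random}
For every $r$ and $0<\beta<1$ there is $c>0$ with the following property. For
every set of patterns and every integer $t$ with $1\le t\le\beta m/(24r^2)$,
the probability is at most $e^{-ct}$ that $\tau$ extends no pattern and at
least a fraction $\beta$ of the $r$-subsets of $T$ are $t$-critical for
$\tau$.
\end{proposition}
Proof: Call $R$ {\em wide} if no subset of $S$ of size at most $t$ covers it.
This does not depend on $\tau$. We consider two cases.

\smallskip\noindent
{\bf Case} 1: at least a fraction $\beta/2$ of the $r$-sets are wide. For a
wide $R$, take a maximal family of patterns with ranges in $R$ and pairwise
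disjoint domains. The union of the domains covers $R$, so the family has more
than $t/r$ members. At least $t'=\lceil t/(r2^r)\rceil$ of them have the same
range. Call $Y\subseteq T$ {\em heavy} if it is the range of $t'$ patterns
with disjoint domains. Every wide set has a heavy subset. So for some $s$
with $1\le s\le r$, at least a fraction $\beta2^{-r-1}$ of the $s$-sets are
heavy.

Choose $t'$ such patterns for each heavy $s$-set, and let ${\cal F}$ be the
set of chosen patterns. The expected number of members of ${\cal F}$ extended
by $\tau$ is
\[
\mu=\frac{|{\cal F}|}{s!\binom ms}\ge\frac{\beta t'}{2^{r+1}r!}.
\]
For $e\in{\cal F}$, let $d(e)$ count the members of ${\cal F}$ that $\tau$
extends and whose domains meet that of $e$. Condition on $e\subseteq\tau$,
and let $Y$ be the range of $e$. A pattern counted by $d(e)$ has a range $Y'$
with $|Y\cap Y'|=j\ge1$. There are $\binom sj\binom{m-s}{s-j}$ such sets
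$Y'$. For each of them, at most one chosen pattern is compatible with $e$,
because its domain must contain $e^{-1}(Y\cap Y')$. The conditional
probability that $\tau$ extends it is at most $1/\binom{m-s}{s-j}$. Therefore
$\mathbb{E}[d(e)\mid e\subseteq\tau]\le2^s$.

Let $\nu$ be the largest number of members of ${\cal F}$ with disjoint
domains that $\tau$ extends. Order the extended members at random, and keep
those that precede all others they meet. This shows that
$\nu\ge\sum_{e\in{\cal F},\,e\subseteq\tau}1/d(e)$. By convexity,
$\mathbb{E}\,\nu\ge2^{-s}\mu$.

Let ${\cal A}$ be the set of bijections extending no pattern. We may assume
that it is nonempty. Each member of ${\cal A}$ differs from $\tau$ on each of
the $\nu$ disjoint domains. So every vector in the convex hull has sum at
least $\nu$ on a set of $s\nu$ coordinates, and the Cauchy-Schwarz inequality
gives $f({\cal A},\tau)\ge\nu/s$. By (\ref{e.tal}) and Jensen's inequality,
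\[
\Pr[\tau\in{\cal A}]\le\exp\bigl(-\mu/(16r2^r)\bigr),
\]
which has the required form.

\smallskip\noindent
{\bf Case} 2: less than a fraction $\beta/2$ of the $r$-sets are wide. For
each $R$ that is not wide, fix a cover $Z(R)$ of size at most $t$. Call such
an $R$ {\em caught} if $\tau^{-1}(R)$ meets $Z(R)$. A critical set is wide or
caught. So it suffices to bound the probability $q$ that at least a fraction
$\beta/2$ of the $r$-sets are caught.

Draw $r$-sets $R_1,\ldots,R_t$ uniformly and independently. Each meets the
union of the earlier ones with probability at most $r^2t/m\le\beta/4$. Hence
they are pairwise disjoint and all caught with probability at least
$q(\beta/4)^t$. On the other hand, fix disjoint sets $R_1,\ldots,R_t$ and
reveal their preimages in order. At least $m/2$ elements of $S$ always remain
unused, so each set is caught with conditional probability at most $2rt/m$.
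Thus $q\le(8rt/(\beta m))^t\le3^{-t}$. $\hfill\Box$

\subsection{Loop formulas and $k$-stable models}

A $k$-stable model satisfies the loop formulas of highly symmetric sets. We
now show that almost all of its isomorphic copies satisfy any one loop
formula, symmetric or not.

\begin{proposition}\label{p.copy}
There are $c_0,c_1>0$, depending only on $r$, such that the following holds.
Let $k\le n$, let $M$ be a $k$-stable model of $P_n$, and let
$X\subseteq\at_{[n]}$. For a uniformly random permutation $\pi$ of $[n]$,
\[
\Pr[\pi(M)\mbox{ violates }\LF(X)]\le c_0e^{-c_1k}.
\]
\end{proposition}
Proof: By the choice of $c_0$, we may assume that $k$, and so $n$, is large
in terms of $r$. Put
\[
m=\lfloor n/2\rfloor,\qquad u=\lfloor k/r\rfloor,\qquad
\gamma=3^{-r},\qquad\beta=\gamma/8 .
\]
Let $t=\lfloor\eta k\rfloor$, where $\eta>0$ depends only on $r$ and is so
small that $t<\gamma u/2$ and $t\le\beta m/(24r^2)$. Call $\pi$ {\em bad} if
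$\pi(M)$ violates $\LF(X)$. This means that $\pi(M)$ meets $X$ and that no
clause $\pi(C)$ with $C\in\App(M)$ is external for $X$.

Independently of $\pi$, choose a uniformly random $m$-set $T\subseteq[n]$.
Let $S=\pi^{-1}(T)$. Split $\pi$ into its restriction $\tau$ to $S$ and its
restriction $\pi_0$ to $[n]\setminus S$. Declare an injection $e$ into $T$ to
be a pattern if, for some $C\in\App(M)$, its domain is
$\el(C)\cap S\ne\emptyset$ and $(\pi_0\cup e)(C)$ is external for $X$. The
patterns depend only on $T$ and $\pi_0$. Given these, $\tau$ is a uniformly
random bijection from $S$ to $T$. If $\pi$ is bad, then $\tau$ extends no
pattern.

We claim that for each bad $\pi$, with probability at least $\beta$ over $T$,
at least a fraction $\beta$ of the $r$-subsets of $T$ are $t$-critical for
$\tau$. Given the claim, Proposition \ref{p.random} yields
$\beta\Pr[\pi\mbox{ is bad}]\le e^{-ct}$, which completes the proof.

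To prove the claim, fix a bad $\pi$ and an atom $p\in M$ with $\pi(p)\in X$.
Let $R$ be a uniformly random $r$-subset of $T$. We may equally choose $R$
first and then $T\supseteq R$. Put $Q=\pi^{-1}(R)$. With probability at least
$1-r^2/n\ge1/2$, the set $Q$ is disjoint from $\el(p)$. Fix such an $R$.

For $0\le i<u$ we define sets $K_i$ that are disjoint from $Q$ and satisfy
$|K_i|\le r(i+1)\le k$. Start with $K_0=\el(p)$. Given $K_i$, apply
$K_i$-stability and Proposition \ref{p.transfer}. They give a proof scheme
for $p$ over the domain $K_i\cup Q$ whose clauses are $K_i$-conjugate to
applicable ones. Its image under $\pi$ has conclusion in $X$, so by (F1) it
contains an external clause. We obtain $C_i\in\App(M)$ and an injection $f_i$
on $\el(C_i)$ such that
\begin{enumerate}
\item $f_i(C_i)$ is external for $X$,
\item $f_i$ agrees with $\pi$ on $\el(C_i)\cap K_i$, and
\item $f_i$ maps $B_i=\el(C_i)\setminus K_i$ into $R$.
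\end{enumerate}
The set $B_i$ is nonempty because $\pi$ is bad. Put
$K_{i+1}=K_i\cup(B_i\setminus Q)$. The sets $B_i\setminus Q$, some of which
may be empty, are pairwise disjoint.

Now choose $T$. Say that $i$ {\em survives} if $\el(C_i)\cap S=B_i$. Since
$Q\subseteq S$ and $K_i\cap Q=\emptyset$, this prescribes membership in $T$
for at most $r$ elements outside $R$. For large $n$ it has probability at
least $\gamma$. So, with probability at least $\gamma/2$, at least
$\gamma u/2>t$ indices survive. For a surviving $i$, the restriction of $f_i$
to $B_i$ is a pattern with range in $R$. A cover of $R$ that avoids $Q$ must
therefore meet $B_i\setminus Q$. When more than $t$ indices survive, it
follows that $R$ is $t$-critical.

Thus $R$ is $t$-critical with probability at least $\gamma/4=2\beta$ over $T$
and $R$. The claim follows by averaging. $\hfill\Box$

\begin{theorem}\label{t.loop}
For every program $P$ and every $n$,
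\[
\lambda(n)\le(n+1)^{\kappa(n)}\,2^{a(\kappa(n)+r)^r}.
\]
If $\kappa(n)\ge1$, then also $\lambda(n)\ge c_0^{-1}e^{c_1(\kappa(n)-1)}$,
where $c_0,c_1>0$ depend only on $r$.
\end{theorem}
Proof: For the upper bound, take the loop formulas of all $K$-invariant sets
with $|K|\le\kappa(n)$, and use Proposition \ref{p.inv}. For the lower bound,
take a $(\kappa(n)-1)$-stable model $M$ that is not stable. Every copy
$\pi(M)$ is a model that is not stable, so it violates one of the
$\lambda(n)$ formulas. Apply Proposition \ref{p.copy} and the union bound.
$\hfill\Box$

\medskip
In particular, $\lambda$ is at most quasipolynomial exactly when $\kappa$ is
at most polylogarithmic. Likewise, $\lambda(n)\ge2^{n^{\Omega(1)}}$ exactly
when $\kappa(n)\ge n^{\Omega(1)}$. Growth strictly between polynomial and
$2^{\Omega(n)}$ does occur.

\begin{example}\label{e.middle}
{\rm In Example \ref{e.colors}, color only the elements of a guessed set $V$.
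Add clauses, without positive recursion, that guess and check an injection of
$V\times V$ into the domain. The argument of that example gives
$\kappa(n)=\Omega(\sqrt n)$, so $\lambda(n)=2^{\Omega(\sqrt n)}$. The loop
formulas of singletons force $|V|\le\sqrt n$. Together with those of the sets
$\{t(b):b\in B\}$, for $|B|\le\sqrt n$, they exclude every model. So
$\lambda(n)=2^{O(\sqrt n\log n)}$. $\hfill\Box$}
\end{example}

\section{Programs without equality}

A program is {\em equality-free} if it has no inequalities and no variable is
repeated in a head. The second condition excludes clauses such as
$\mathit{eq}(x,x)\lar$, which define equality. In this section $P$ is
equality-free. Any map $h:D\to D_0$ then sends ground clauses to ground
clauses. For a model $M$ of $P_{D_0}$, put $M^h=\{q\in\at_D:h(q)\in M\}$. A
clause $C$ is applicable in $M^h$ exactly when $h(C)$ is applicable in $M$.
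Hence $M^h$ is a model of $P_D$.

The formula $\LF(X)$ is the conjunction of the {\em loop clauses} $L(p,X)$
for $p\in X$. Here $L(p,X)$ says that $p$ is false or some clause external
for $X$ has a true body. Fix $p\in X$, and consider $r$-tuples of distinct
elements outside $\el(p)$. Two such tuples $\bar u,\bar v$ are {\em alike} if
the map that fixes $\el(p)$ and sends $\bar u$ to $\bar v$ carries
$X\cap\at_{\el(p)\cup\bar u}$ onto $X\cap\at_{\el(p)\cup\bar v}$. There are
at most $2^{a(2r)^r}$ classes of alike tuples. We call $h$ {\em rich} for
$(p,X)$ if it maps one of these classes onto $D_0^r$.

\begin{proposition}\label{p.project}
If $h$ is rich for $(p,X)$, then there is an $\el(h(p))$-invariant set
$X_0\subseteq\at_{D_0}$ containing $h(p)$ such that every clause external for
$X_0$ is the image under $h$ of a clause external for $X$. In particular, if
$M$ is an $r$-stable model of $P_{D_0}$, then $M^h$ satisfies $L(p,X)$.
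\end{proposition}
Proof: Take $\bar u$ in the class that witnesses richness, and put
$D'=\el(p)\cup\bar u$. Let $G$ be the set of maps $D'\to D_0$ that agree with
$h$ on $\el(p)$. The set
\[
X_0=\{g(q):g\in G,\ q\in X\cap\at_{D'}\}
\]
contains $h(p)$ and is $\el(h(p))$-invariant.

Let $C_0$ be external for $X_0$, with head $g(q)$ as above. We form an
instance $C$ over $D'$ of the same clause of $P$. The head variables are
distinct, so we can give them the arguments of $q$. We give the other
variables distinct entries of $\bar u$ that do not occur in $q$. There are
enough entries, since the clause has at most $r$ variables. Change $g$ on
these entries so that $g(C)=C_0$. If a positive body atom of $C$ were in $X$,
its image would be in $X_0$. So $C$ is external for $X$.

Choose $\bar v$ alike to $\bar u$ with $h(\bar v)=g(\bar u)$. The copy of $C$
on $\el(p)\cup\bar v$ is external for $X$, and $h$ maps it to $C_0$. The last
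assertion follows because $M$ satisfies $\LF(X_0)$ by Proposition
\ref{p.inv}. $\hfill\Box$

\begin{proposition}\label{p.rich}
There is $\varepsilon>0$, depending only on $P$, such that the following
holds for all $m$ and all $n\ge3r$. For every family of fewer than
$m^{-r}e^{\varepsilon n/m^r}$ pairs $(p,X)$ over $[n]$, some map
$h:[n]\to[m]$ is rich for all of them.
\end{proposition}
Proof: Given $(p,X)$, take $\lfloor n/r\rfloor-1$ disjoint tuples outside
$\el(p)$. For a suitable $\varepsilon$, at least $\varepsilon n$ of them are
alike. A uniformly random $h$ maps these to independent uniform members of
$[m]^r$. It misses some member with probability at most
$m^re^{-\varepsilon n/m^r}$. Now use the union bound. $\hfill\Box$

\medskip
Introduce one propositional variable for each query of $P_n$, so that loop
clauses become ordinary clauses. Let $\mathit{Base}_n$ be the CNF formula
excluding (C1) and (C2). Let $F_n$ consist of $\mathit{Base}_n$ and the
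clauses $L(p,X)$ with $X$ invariant over a set of at most $r$ elements. The
formula $F_n$ has polynomial size.

Call a refutation system {\em robust} if a refutation can be adapted, with
polynomial increase in size, when variables are renamed or identified and
when initial clauses are replaced by subclauses. Resolution, tree-like
resolution, Frege and extended Frege systems are robust. The size of a
refutation includes the initial clauses it uses.

\begin{theorem}\label{t.free}
Let $P$ be an equality-free program.
\begin{enumerate}
\item[(a)] If every $r$-stable model of $P$ over a finite domain is stable,
then $\lambda(n)=O(n^r)$. Otherwise $\lambda(n)=2^{\Omega(n)}$.
\item[(b)] In a robust system, $\mathit{Base}_n$ together with all loop
clauses has refutations of polynomial size for all large $n$ if and only if
$F_n$ does.
\item[(c)] $P_\N$ has a nearly stable model if and only if $P$ has an
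$r$-stable model over some domain.
\end{enumerate}
\end{theorem}
Proof: (a) The first assertion follows from Theorem \ref{t.loop}. For the
second, let $M$ be an $r$-stable model of $P_m$ that is not stable. Take
$\lambda(n)$ loop formulas describing the stable models of $P_n$. They
consist of at most $an^r\lambda(n)$ loop clauses. Add one more loop clause,
so that the family is nonempty. Suppose that
\[
an^r\lambda(n)+1<m^{-r}e^{\varepsilon n/m^r}.
\]
Proposition \ref{p.rich} gives a map $h$ that is rich for the whole family,
and such a map is onto. By Proposition \ref{p.project}, $M^h$ satisfies the
family, so it is stable. Every atom of $M$ is the image of an atom of $M^h$,
and $h$ sends proof schemes from $\App(M^h)$ to proof schemes from $\App(M)$.
Thus $M$ is stable, a contradiction. Since $m$ is fixed, we obtain
$\lambda(n)=2^{\Omega(n)}$.

(b) One direction is immediate. For the other, let $m$ be large, put
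$n=m^{r+1}$, and take a refutation for $n$ of polynomial size. It uses fewer
than $m^{-r}e^{\varepsilon m}$ loop clauses, so some $h:[n]\to[m]$ is rich
for all of them. Apply $h$ to the variables. Clauses of $\mathit{Base}_n$
become clauses of $\mathit{Base}_m$. By Proposition \ref{p.project}, the
image of each loop clause used contains a clause $L(h(p),X_0)$ of $F_m$. By
robustness, $F_m$ has a refutation of size polynomial in $n$, and hence in
$m$.

(c) Let $M$ be $r$-stable over $D_0$, and choose $h:\N\to D_0$ with all
fibers infinite. If $X$ is $K$-invariant and $p\in X$, then all tuples
outside $K\cup\el(p)$ are alike. So $h$ is rich for $(p,X)$. By Propositions
\ref{p.project} and \ref{p.inv}, $M^h$ is nearly stable. The converse is
immediate. $\hfill\Box$

\medskip
Example \ref{e.middle} shows that (a) fails when inequality is allowed.
Theorems \ref{t.gap} and \ref{t.free} divide the equality-free programs
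without finite stable models into three classes.
\begin{center}
\begin{tabular}{lll}
$r$-stable models & smallest search tree & loop formulas needed\\ \hline
none & polynomial & $O(n^r)$\\
only over infinite domains & $2^{\Omega(n)}$ & $O(n^r)$\\
over some finite domain & $2^{\Omega(n)}$ & $2^{\Omega(n)}$
\end{tabular}
\end{center}
All three classes are nonempty. The first contains
$\mathit{ok}\lar\neg\mathit{ok}$. The second contains, by Proposition
\ref{p.fsp}, the program that guesses a relation and checks that it is
irreflexive, transitive and without minimal elements. The third contains
Example \ref{e.colors}.

\section{Conclusions}

Proof schemes taken up to symmetry give the lower bounds asked for in
\cite{mr}, for all function-free normal programs over unstructured domains.
On the infinite domain they decide whether backtracking search is polynomial
or exponential. On finite domains they control the number of loop formulas.
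Our arguments depend on the symmetry of the domain, so they do not cover
built-in order or arithmetic. We also prove no gap for the size of general
resolution refutations. For equality-free programs, Theorem \ref{t.free}(b)
reduces polynomial refutability in resolution to a question about SAT alone.
We do not know whether a similar reduction holds in the presence of
inequality, with sets invariant over $O(\log n)$ elements in place of $r$.

\end{document}
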